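# Three minimax rates for Bartlett's and Thomson's factor scores under a nearly singular sparse residual covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the true Bartlett and Thomson factor scores can be learned once the latent rank and the residual sparsity pattern are known. We consider Gaussian models with $p$ variables, a fixed number $r$ of factors, latent eigenvalues at least $\lambda$, and loadings of coherence at most $\xi$. Here $\xi$ is small, $p\xi^2\ge 2r$, and $\lambda$ lies between a large constant and $p$. The residual covariance has bounded variances and a pattern of bounded degree, but its eigenvalues may be arbitrarily small. Let $m_k$ be the total size of the $k$ largest connected components of the pattern. Away from the thresholds, and as a function of the sample size $n$, the minimax mean squared distance from linear scores to the true ones, up to an $r\times r$ transformation, has order $1/n$ if $m_{r+1}\xi^2<1$, has order $1/\sqrt n$ if $m_r\xi^2<1<m_{r+1}\xi^2$, and does not tend to zero if $m_r\xi^2>1$. The lower bounds hold for every $n$, and the upper bounds for $n$ above a constant multiple of $p$. They match up to constants free of $p$ and $\lambda$ when the largest component contains a fixed fraction of the variables.

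## 1 Introduction

Factor scores are often the part of a factor analysis that is used afterwards, as indices or as regressors. Their precision depends on how the observed variables are weighted, and the best weights depend on the residual covariance.

We consider the model

$$x=Bf+\epsilon,\qquad \Sigma=L+S=BB'+S,\tag{1}$$

where $B$ is $p\times r$, and $f\sim N(0,I_r)$ and $\epsilon\sim N(0,S)$ are independent. The true scores of Bartlett (1937) and Thomson (1951) are

$$f_B=(B'S^{-1}B)^{-1}B'S^{-1}x,\qquad f_T=B'\Sigma^{-1}x=E(f\mid x).$$

Their weights have to be estimated from an independent and identically distributed sample $x_1,\dots,x_n$.

Farnè and Montanari (2021) estimate $L$ and a sparse $S$ by nuclear norm plus $l_1$ norm penalization. Their framework rests on *algebraic consistency*, that is, exact recovery of the rank of $L$ and of the pattern of $S$. Their Theorems 5 and 6 state that, among algebraically consistent estimates and given the data, their estimator UNALCE brings the estimated scores closest to $f_B$ and $f_T$. Those theorems do not say how small this distance is. Their Assumption A.4 bounds the eigenvalues of $S$ from below by an unspecified constant, while the residual covariances in their simulations have condition numbers between $2.5\times10^5$ and $2.4\times10^{13}$.

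It is therefore natural to ask for a guarantee that depends only on the structural quantities of that framework: the rank, the pattern, the latent eigenvalues and the coherence of the loadings. In this paper we determine when such a guarantee exists, and its best possible order in $n$, for fixed rank and patterns of bounded degree.

The answer depends on the connected components of the pattern. As an illustration, take one factor, with eigenvalue at least $\lambda$ and squared coherence at most $2/p$, and a tridiagonal $S$ with bounded variances. Let $p$, $n/p$ and $\lambda\le p$ exceed suitable constants. The minimax mean squared distance to the true scores then has order

$$\frac1\lambda,\qquad \frac1\lambda\Big(\frac pn+\frac1{\sqrt n}\Big),\qquad \frac1\lambda\cdot\frac pn,\tag{2}$$

according to whether $S$ consists of one, three or five diagonal blocks of equal size. In the first case no amount of data helps, in the worst case, to improve on the order attained by scores that ignore $S$.

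Section 2 gives the background. Section 3 states the assumptions and the lower bounds. Section 4 derives an estimator that attains their order in $n$. Section 5 measures the effect of a lower bound on the residual eigenvalues and gives an explicit example. Section 6 concludes. The proofs are in the Appendix.

## 2 Theoretical background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm, and we set $\|X\|_\Sigma=\|\Sigma^{1/2}X\|$. For a matrix $B$, $P_B$ is the orthogonal projector onto its column space. For an index set $K$, $P_K$ is the coordinate projector.

For positive definite matrices, $\rho(\Sigma,\tilde\Sigma)$ is the least $\varepsilon$ such that $e^{-\varepsilon}\Sigma\preceq\tilde\Sigma\preceq e^{\varepsilon}\Sigma$. This is a metric. If $\rho(\Sigma,\tilde\Sigma)\le\varepsilon\le1$, the two associated norms differ by a factor of at most 2, and

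$$\|X'(\tilde\Sigma-\Sigma)Y\|\le2\varepsilon\|X\|_\Sigma\|Y\|_\Sigma.\tag{3}$$

We fix integers $r\ge1$ and $d\ge3$ and a margin $\gamma\in(0,1)$. The positive constants $c,C,\xi_0,\lambda_0$ depend only on $(r,d,\gamma)$. The values of $c$ and $C$ may change from line to line.

### 2.2 State of the art

Principal component scores were analysed by Bai (2003) and, for weak factors, by Fan, Yan and Zheng (2024). They do not use $S$ and are in general inefficient. Bai and Li (2012) treat weighted scores for diagonal $S$, and Choi (2012) treats generalized least squares scores with $S$ essentially known. Bai and Liao (2013) make the latter feasible for sparse $S$, using the estimator of Fan, Liao and Mincheva (2013) and assuming residual eigenvalues bounded away from zero. Barigozzi, Fresoli and Ruiz (2026) compare the errors of these scores when the parameters are known.

A second line of work concerns the separation of $L$ from $S$. Anderson and Rubin (1956) treat diagonal $S$, and Vicard (2000) gives graphical conditions for one factor with correlated residuals. Chandrasekaran et al. (2011) show that the separation is stable when the coherence is small relative to the degree of the pattern. This is the condition used by Farnè and Montanari (2020, 2021). Farnè (2026) studies when a further factor can be detected in the presence of residual links.

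To our knowledge, these works give neither a lower bound for the distance to the true scores nor an upper bound that is uniform over nearly singular, non-diagonal residual covariances. The present paper supplies both. The obstruction we find is not a failure of identification: in all our models $S$ can be estimated at the parametric rate (Section 5).

Our proofs use instrumental variables in the manner of Madansky (1964), a reduction of conditionally independent groups of variables similar to that of Foster, Kakade and Zhang (2008), and Jacobi's representation of least squares (see Ben-Tal and Teboulle, 1990).

## 3 Factor score estimation under a known sparsity pattern

### 3.1 Assumptions and loss

Let $G$ be a known graph on $\{1,\dots,p\}$ with all degrees smaller than $d$. Let $\mathcal P$ be the class of pairs $(B,S)$ that satisfy the next two assumptions.

**Assumption 1.** $S$ is positive definite, $S_{ii}\le4$ for all $i$, and $S_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$.

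**Assumption 2.** $B'B\succeq\lambda I_r$ and $\max_i\|P_Be_i\|\le\xi$.

The number 4 only fixes the scale, and gives $\|S\|\le4d$. The coherence $\max_i\|P_Be_i\|$ is within a factor 2 of the measure $\xi(T(L))$ used by Farnè and Montanari (see Chandrasekaran et al., 2011). Their spikiness regimes correspond to $\lambda=p^\alpha$.

**Assumption 3.** $\xi\le\xi_0$, $p\xi^2\ge2r$ and $\lambda_0\le\lambda\le p$.

Here $\xi_0$ is sufficiently small and $\lambda_0$ sufficiently large. The condition $p\xi^2\ge r$ is necessary for $\mathcal P$ to be non-empty.

A $p\times r$ weight matrix $W$ produces the scores $W'x$. Since factors are defined only up to a change of basis, we use the loss

$$\mathcal L(W)=\min_{H\in\mathbb R^{r\times r}}E\|HW'x-f_T\|^2,$$

where $x$ is a new observation. We always have $\mathcal L\le r$. Lower bounds for $\mathcal L$ apply a fortiori to $E\|W'x-f_T\|^2$.

Put $V=(B'S^{-1}B)^{-1}$. Then $f_B=(I_r+V)f_T$ and $\|V\|\le4d/\lambda\le1$. Replacing $f_T$ by $f_B$ therefore multiplies the loss by a factor between 1 and 4, and all our results hold for both kinds of scores.

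The minimax risk is

$$R_n=\inf_{\widehat W}\ \sup_{(B,S)\in\mathcal P}E\,\mathcal L(\widehat W),$$

where $\widehat W$ may depend on the sample and on $r,G,\xi,\lambda$. The error variance of the true scores is at most of order $1/\lambda$, so we state the results for $\lambda R_n$.

Finally, $m_k$ denotes the total number of vertices in the $k$ largest connected components of $G$, with $m_k=p$ if there are fewer than $k$ components.

### 3.2 Lower bounds

**Theorem 1.** *Suppose that Assumptions 1–3 hold. For every $n\ge1$:*

1. *$\lambda R_n\ge c\min\{1,m_1/n\}$;*
2. *if $m_{r+1}\xi^2\ge1+\gamma$, then $\lambda R_n\ge c/\sqrt n$;*
3. *if $m_r\xi^2\ge1+\gamma$, then $\lambda R_n\ge c$.*

*The bounds remain valid when the off-diagonal entries of $S$ are fixed at suitable known values, of modulus at least $d^{-3}$ on every edge of $G$.*

Theorem 1 applies to every method of computing weights, including UNALCE. By its last sentence, neither algebraic consistency nor a lower bound on the non-zero residual entries removes the obstruction.

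The mechanism is as follows. A connected component can contain a linear combination of its variables with very small variance. Tiny changes in the diagonal of $S$ then change, at will, the correlation between the residual of that combination and the other residuals of the component. Its loading can therefore be measured only against variables outside the component. Each additional factor can tie two such components together, so that $r$ components act as one.

The condition $m_k\xi^2>1$ allows a factor to be supported on $k$ components. For $k=r$, no outside variable loads on that factor. For $k=r+1$, there remain two groups, and the data must decide which of them measures the factor better. The proof is in Appendix B.1.

## 4 Optimality of the lower bounds

### 4.1 Derivation of estimates

Split the sample into two halves, with sample covariance matrices $\Sigma^{(1)}$ and $\Sigma^{(2)}$. Minima below are taken to within $1/n$ over a countable dense subset of $\mathcal P$, which ensures measurability.

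1. Choose a pilot model $(\bar B,\bar S)\in\mathcal P$ minimizing $\rho(\bar\Sigma,\Sigma^{(1)})$. Let $\bar U$ be an orthonormal basis of the column space of $\bar B$. Let $\mathcal N$ be the set of models in $\mathcal P$ whose covariance is at $\rho$-distance less than 1 from $\bar\Sigma$.
2. Merge the components of $G$ into groups $K_1,\dots,K_q$, with $q\le C$, and choose two vertex sets $I_1,I_2$, as described in Lemma B.3.
3. Let $\mathcal V_j$ be spanned by the columns of $P_{K_j}\bar S^{-1}\bar B$, $P_{K_j\cap I_1}\bar U$ and $P_{K_j\cap I_2}\bar U$. Collect bases of the spaces $\mathcal V_j$ in a matrix $F$, which has at most $3rq$ columns.
4. Choose $(\tilde B,\tilde S)\in\mathcal N$ minimizing $\rho(F'\tilde\Sigma F,F'\Sigma^{(2)}F)$, and return
$$\widehat W=F(F'\tilde\Sigma F)^{-1}F'\tilde B.$$

This estimator serves to establish attainability. We make no claim about its computational cost.

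### 4.2 Rates of estimates

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $n\ge Cp$. Then:*

1. *if $m_{r+1}\xi^2\le1-\gamma$, then $\lambda R_n\le Cp/n$;*
2. *if $m_r\xi^2\le1-\gamma$, then $\lambda R_n\le C(p/n+1/\sqrt n)$;*
3. *for every $G$, $\lambda R_n\le C$.*

*The first two bounds are attained by $\widehat W$, and the third by the ordinary least squares weights $\bar U$.*

Theorem 2 needs no lower bound on the eigenvalues of $S$. Its sample size condition is weaker than the one that Farnè and Montanari (2021, Section 3.2) require for consistent scores, which implies $n\gg p^{3/2}$. The proof is in Appendix B.2.

**Corollary 1.** *Under Assumptions 1–3 and for $n\ge Cp$, the following bounds hold for $\lambda R_n$, up to constants.*

| Pattern | Lower bound | Upper bound |
|---|---|---|
| $m_{r+1}\xi^2\le1-\gamma$ | $m_1/n$ | $p/n$ |
| $m_r\xi^2\le1-\gamma$ and $m_{r+1}\xi^2\ge1+\gamma$ | $m_1/n+n^{-1/2}$ | $p/n+n^{-1/2}$ |
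| $m_r\xi^2\ge1+\gamma$ | $1$ | $1$ |

For a fixed pattern, the exact orders in $n$ are thus $n^{-1}$, $n^{-1/2}$ and $1$. The bounds also match uniformly in $p$ and $\lambda$ when $m_1\ge\gamma p$. In the second row they do so for every pattern once $n\ge p^2$.

To obtain (2), take $r=1$, $\xi^2=2/p$, $\gamma=1/5$, and $G$ a union of one, three or five equal paths.

The two slow regimes are caused by the factors being unobserved. If $f_1,\dots,f_n$ were available, the least squares regression of $f$ on $x$ would have risk at most

$$\frac{p}{n-p-1}\operatorname{tr}\operatorname{Cov}(f\mid x)\le\frac{Cp}{n\lambda}$$

for every pattern.

## 5 The role of the smallest residual eigenvalue

For $0<\tau\le1$, let $R_n(\tau)$ be the minimax risk over the models in $\mathcal P$ with $S\succeq\tau I_p$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

1. *For every $G$ and $n\ge Cp$, we have $\lambda R_n(\tau)\le Cp/(n\tau)$.*
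2. *If $r=1$, $p$ is even and $G$ is the cycle, then $\lambda R_n(\tau)\ge c\min\{1,1/(np^2\tau)\}$ for every $n$.*

An eigenvalue bound therefore restores the rate $1/n$ for every pattern, but in general the constant must grow like $1/\tau$.

The example behind part 2 is explicit. Let $A_G$ be the adjacency matrix of the cycle, $D=\operatorname{diag}((-1)^i)$ and $e=p^{-1/2}(1,\dots,1)'$. For small $\theta>0$, set

$$S_\pm=(1+2\tau)I_p+\tfrac12A_G\pm\theta D,\qquad B_\pm=\sqrt\lambda\,e\mp\frac{\theta}{\sqrt\lambda}De.\tag{4}$$

For small $\tau$, both residual covariances are close to that of a circular first-order moving average. The true scores use the alternating sum of the variables to cancel part of the noise, and they use it with opposite signs in the two models. The data cannot reveal the sign until $n$ reaches the order $1/(p^2\theta^2)$.

The proof, in Appendix B.3, also shows that $\|\bar S-S\|=O_p(\sqrt{p/n})$ uniformly over $\mathcal P$, with no eigenvalue bound. So the residual covariance is estimated at the parametric rate in all three regimes.

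## 6 Conclusions

Exact knowledge of the rank and of the sparsity pattern does not by itself yield precise factor scores. Outside the margin $\gamma$, a vanishing error bound that is free of the smallest residual eigenvalue exists exactly when no factor can be supported on $r$ connected components of the pattern. It has order $1/n$ exactly when no factor can be supported on $r+1$ components. Both conditions can be read from the recovered pattern and a bound on the coherence.

Our results are for Gaussian data, linear scores, fixed rank and bounded degree, and the upper bounds require $n\ge Cp$. We have not treated patterns within the margin $\gamma$ of a threshold. Nor have we closed the gap between $m_1/n$ and $p/n$ when all components are much smaller than $p$.

## Appendix A. Recalled results

**Lemma A.1.** *Let $\hat\Sigma$ be the sample covariance matrix of $m\ge Ck$ independent $N(0,\Sigma)$ vectors in $\mathbb R^k$, and let $\hat\rho=\rho(\hat\Sigma,\Sigma)$. Then $\Pr(\hat\rho>1/4)\le2e^{-cm}$ and $E(\hat\rho^2;\hat\rho\le1/4)\le Ck/m$.*

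This follows from Davidson and Szarek (2001, Theorem II.13): the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**Lemma A.2** (Le Cam's and Fano's bounds; see Tsybakov, 2009, Chapter 2). *Consider $N\ge2$ models such that $\mathcal L_i(W)+\mathcal L_j(W)\ge s$ for all $W$ and all $i\ne j$. If all Kullback–Leibler divergences between the laws of the sample are at most $(\log N)/8$, every estimator has maximum risk at least $s/10$.*

**Lemma A.3.** *Let $Z$ have $r$ columns and rank $r$. Below, $J$ ranges over sets of rows.*

1. *$I-P_Z=\sum_{|J|=r+1}c_Jc_J'$, where $c_J$ is supported on $J$ and $Z'c_J=0$.*
2. *$Z(Z'Z)^{-1}=\sum_{|J|=r}\pi_JY_J$, where the $\pi_J$ are probabilities. Whenever $\pi_J>0$, the matrix $Y_J$ vanishes outside the rows $J$, $Y_J'Z=I_r$, and $\pi_J\|Y_J\|^2\le\|(Z'Z)^{-1}\|$.*

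Part 1 is the Cauchy–Binet identity

$$y'(I-P_Z)y=\sum_J\det([Z,y]_J)^2/\det(Z'Z).$$

Part 2 is Jacobi's formula (Ben-Tal and Teboulle, 1990), with $\pi_J=\det(Z_J)^2/\det(Z'Z)$ and with $(Z_J')^{-1}$ as the non-zero block of $Y_J$. The last inequality holds because $|\det Z_J|\,\|Z_J^{-1}\|$ is the product of the $r-1$ largest singular values of $Z_J$, and these are at most those of $Z$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

The loss is defined for any jointly Gaussian pair consisting of an observation and $f$, with $f_T$ the conditional mean of $f$.

**Lemma B.1.** *Let two such laws have observation covariances with $\Sigma_+/2\preceq\Sigma_-\preceq2\Sigma_+$, and let $\operatorname{Cov}_+(f_T^+)\succeq I_r/2$. Let $s$ be the squared distance, in $L^2$ of the law $+$, from the first coordinate $f^-_{T,1}$ to the span of the coordinates of $f_T^+$. Then $\mathcal L_+(W)+\mathcal L_-(W)\ge s/6$ for every $W$.*

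*Proof.* We may assume that $W$ has rank $r$. Let $\mathcal W$ be the span of its scores and $\mathcal F$ the span of $f_T^+$. Every unit vector of $\mathcal F$ is within $\sqrt{2\mathcal L_+}$ of $\mathcal W$. Since the dimensions are equal, the same holds with $\mathcal F$ and $\mathcal W$ exchanged. The variable $f^-_{T,1}$ has norm at most $\sqrt2$ and is within $\sqrt{2\mathcal L_-}$ of $\mathcal W$. Hence $\sqrt s\le\sqrt{2\mathcal L_-}+2\sqrt{\mathcal L_+}$, and the Cauchy–Schwarz inequality concludes. ∎

**A singular base model.** Call the $k$ largest components *special*, where $k\le r+1$ is chosen below. Partition each special component with at least two vertices into stars having at least one edge; a minimal edge cover provides such a partition. Put $v_i=1$ at each leaf, and let $v_i$ be minus the number of leaves at each centre. Put $v_i=1$ on a special component consisting of one vertex. Let $v_a\in\mathbb R^p$ be the resulting vector supported on the special component $a$.

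Define a block diagonal matrix $S_0$ as follows. On a special component its quadratic form is

$$\frac1d\sum_{\{i,j\}\text{ edge}}\Big(\frac{u_i}{v_i}-\frac{u_j}{v_j}\Big)^2.$$

On the other components it equals $I+A_G/(2d)\succeq I/2$, where $A_G$ is the adjacency matrix. By connectedness, $\ker S_0=\operatorname{span}(v_1,\dots,v_k)$. The diagonal entries of $S_0$ are at most 1, and its entries on the edges have modulus at least $d^{-3}$.

Call the stars, and the single vertices of non-special components, *cells*. Choose disjoint unions of cells $J_1,\dots,J_r$, each of size between $(1+\gamma/2)\xi^{-2}$ and $(1+\gamma/2)\xi^{-2}+d$. This is possible by Assumption 3, since the cells have at most $d$ vertices and miss at most $k$ vertices. When $m_k\xi^2\ge1+\gamma$ we can, and do, choose $J_1$ inside the special components.

Let $B_0$ have columns $(4\lambda/|J_l|)^{1/2}\mathbf 1_{J_l}$, and let $b$ be its first column. Then $B_0'B_0=4\lambda I_r$, and the squared coherence is at most $\xi^2/(1+\gamma/2)$. Also $B_0'v_a=0$, because $v$ sums to zero on each star.

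On a star with centre $o$ we have $\sum_iu_i=\sum_{i\text{ leaf}}(u_i/v_i-u_o/v_o)$. So $\mathbf 1_{J_1}'u$ is a sum of at most $|J_1|$ terms whose squares add up to at most $d\,u'S_0u$. The Cauchy–Schwarz inequality gives

$$bb'\preceq\Lambda S_0,\qquad\Lambda=4d\lambda.\tag{5}$$

**Extended models.** Divide the special components into $\ell\in\{1,2\}$ non-empty *clusters*, with $k-\ell\le r-1$. An *extended model* is given by

$$x_0=\check Bf+\epsilon_0,\qquad y_j=\beta_jf_1+z_j\quad(j\le\ell),$$

where $f_1,\dots,f_r$ now denote the coordinates of $f$, subject to the following conditions.

- The vector $(\epsilon_0,z)$ is centred Gaussian and independent of $f$, and $\operatorname{Cov}(\epsilon_0)=S_0$. The $z_j$ are uncorrelated, with variances $\sigma_j$, and $h_j=\operatorname{Cov}(\epsilon_0,z_j)$ is supported on cluster $j$. Such a law exists if and only if $h_jh_j'\preceq\sigma_jS_0$ for each $j$.
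- We have $\check B'v_a=0$ for all $a$, $\check B'\check B\succ\lambda I_r$, and the coherence of $\check B$ is less than $\xi$.
- The observation is $(x_0,y_1,\dots,y_\ell,f_2,\dots,f_{k-\ell+1})$. It has a nonsingular covariance on the $p$-dimensional space $\operatorname{range}(S_0)\times\mathbb R^k$.

In every extended model, comparison with least squares gives $\operatorname{Cov}(f\mid x_0)\preceq(4d/\lambda)I_r\preceq I_r/4$. In particular $\operatorname{Cov}(f_T)\succeq I_r/2$.

**Lemma B.2.** *$R_n$ is at least the minimax risk over any finite family of extended models with the same clusters. This remains true if $S$ is required to agree with $S_0$ off the diagonal.*

*Proof.* Fix an extended model. For a component $a$ in cluster $j$, let $h^a$ be the restriction of $h_j$ to $a$. It lies in the range of $S_0$, so $v_a'h^a=0$. Choose numbers $\sigma^a\ge h^{a\prime}S_0^+h^a$ that sum to $\sigma_j$ over the cluster, where $S_0^+$ is the pseudoinverse. Choose numbers $\beta^a$ that sum to $\beta_j$.

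Assign the vectors $e_2,\dots,e_{k-\ell+1}\in\mathbb R^r$, one each, to the components that are not last in their cluster, and call them $g_a$. For the last component of a cluster, choose $g_a$ so that these vectors sum to zero over the cluster. For $t>0$, set

$$S_t=S_0+\sum_a\Big[t\operatorname{diag}(h^a_i/v_i)_{i\in a}+t^2(\sigma^a+\sqrt t)\frac{P_a}{\|v_a\|^2}\Big],$$

$$B_t=\check B+\sum_a\frac{v_a}{\|v_a\|^2}\big(t\beta^ae_1+\sqrt t\,g_a\big)'.$$

Let $\Pi$ be the projector onto the range of $S_0$. Then

$$\Pi S_t\Pi=S_0+O(t),\qquad \Pi S_tv_a=th^a,\qquad v_a'S_tv_a=t^2(\sigma^a+\sqrt t).$$

On component $a$, the Schur complement in the coordinate $v_a'\epsilon/t$ is at least $\sqrt t-O(t)$. So $S_t$ is positive definite for small $t$. Since also $B_t\to\check B$ and $S_t\to S_0$, the pair $(B_t,S_t)$ belongs to $\mathcal P$ for small $t$.

Under this model, $v_a'x=\sqrt t\,g_a'f+t\beta^af_1+v_a'\epsilon$. Transform $x$ into

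$$\Pi x,\qquad t^{-1}\sum_{a\in\text{cluster }j}v_a'x\quad(j\le\ell),\qquad t^{-1/2}v_a'x\quad(a\text{ not last}).$$

This linear map is invertible and does not depend on the extended model. As $t\to0$, the joint covariance of the transformed vector and $f$ converges to that of the extended observation and $f$.

The limiting observation covariance is nonsingular. Hence, for fixed $n$, the laws of the sample converge in total variation, and the loss converges uniformly over the compact set of $r$-dimensional weight spaces. The loss is bounded, so the risks converge uniformly over estimators. ∎

**Part 3.** Let $k$ be the smaller of $r$ and the number of components, and use one cluster. Take $\check B=B_0$ and $\beta^2=1/(1+\Lambda)$. Consider the two models

$$y=\pm\beta f_1+z,\qquad h=\mp\beta b,\qquad\sigma=1-\beta^2.$$

They exist by (5). In both, $y$ is standard normal and independent of $(x_0,f_2,\dots,f_k)$. So the observation has the same law in the two models.

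Let $\phi=E(f\mid x_0,f_2,\dots,f_k)$. Then $f_T^\pm=\phi\pm\beta ye_1$. For any $w\in\mathbb R^r$,

$$E(w'f_T^+-f^-_{T,1})^2\ge\tfrac12(w_1-1)^2+\beta^2(w_1+1)^2\ge2\beta^2.\tag{6}$$

Lemmas B.1, A.2 and B.2 give $R_n\ge c/\lambda$.

**Part 2.** If $G$ has at most $r$ components, part 3 applies. Otherwise take $k=r+1$ and any two clusters, so that $f_2,\dots,f_r$ are all observed. Write $b=b^{(1)}+b^{(2)}$ according to the clusters. Each $b^{(j)}$ satisfies (5).

Define $\beta\in(0,1)$ by $1-\beta^2=c_0/(\Lambda\sqrt n)$, with $c_0$ a small constant. Let $(\beta_1,\beta_2)=(1,\beta)$ in model $+$ and $(\beta,1)$ in model $-$. In both, set

$$\sigma_j=1-\beta_j^2,\qquad h_j=\sigma_jb^{(j)},$$

and obtain $\check B$ from $B_0$ by replacing its first column with $\beta_1b^{(1)}+\beta_2b^{(2)}$. The models exist because $\sigma_j\Lambda\le1$. The conditions on $\check B$ hold because $\beta$ is close to 1.

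In both models, $y_1$ and $y_2$ have unit variances and correlation $\beta$, and are independent of $f_2,\dots,f_r$. The rest of the observation is

$$x_0-\sum_jb^{(j)}y_j-\sum_{l\ge2}B_0e_lf_l=\epsilon_0-\sum_jb^{(j)}z_j.$$

This vector is independent of $(y,f)$, and its covariance is $S_0-\sum_j\sigma_jb^{(j)}b^{(j)\prime}$. After whitening by $S_0$, this is the identity minus a rank-one matrix of norm at most $c_0/\sqrt n$. So the two observation covariances are within a factor 2, and the divergence between the samples is at most $Cc_0^2$.

Finally, $f_T^+=(y_1,f_2,\dots,f_r)'$ and $f^-_{T,1}=y_2$. Thus $s=1-\beta^2$ in Lemma B.1, and $R_n\ge c/(\lambda\sqrt n)$.

**Part 1.** Take $k=\ell=1$, $\check B=B_0$ and $y=f_1+z$. Put $\phi=E(f\mid x_0)$ and $\Omega=\operatorname{Cov}(f\mid x_0)$. Conditioning also on $f_2,\dots,f_r$ and using (5) gives $\Omega_{11}\ge1/(1+\Lambda)$.

First let $h=0$, and let $\sigma=0$ in model $+$ and $\sigma=\theta\Omega_{11}$ in model $-$, where $\theta=c_0/\sqrt n$. The variable $u=y-\phi_1$ is independent of $x_0$, with variance $\Omega_{11}$ or $(1+\theta)\Omega_{11}$. The divergence between the samples is at most $Cc_0^2$, and

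$$f^-_{T,1}=f^+_{T,1}-\frac{\theta}{1+\theta}u.$$

Under model $+$ we have $\operatorname{Cov}(f_T^+,u)=\Omega e_1$. So the projection of $u$ onto the span of $f_T^+$ has squared norm at most $2\|\Omega e_1\|^2\le\Omega_{11}/2$. Hence $s\ge c\theta^2\Omega_{11}$ and $R_n\ge c/(\lambda n)$. This proves part 1 when $m_1\le r+1$.

Now let $k_0=m_1-r-1\ge1$. Choose a $p\times k_0$ matrix $Z$ supported on the largest component, with $Z'v_1=0$, $Z'B_0=0$ and $Z'S_0Z=I$. Then $\zeta=Z'x_0$ is an observed standard normal vector, independent of $f$. For $\omega\in\mathbb R^{k_0}$, take $z=\omega'\zeta$.

Given $x_0$, the variable $y$ is $N(\phi_1+\omega'\zeta,\Omega_{11})$. The divergence between the samples under $\omega$ and $\tilde\omega$ is therefore $n\|\omega-\tilde\omega\|^2/(2\Omega_{11})$. The observation covariances are within a factor 2 when $\|\omega-\tilde\omega\|^2/\Omega_{11}$ is small.

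The first true score is $y-\omega'\zeta$, and $\zeta$ is uncorrelated with $f_T$. Hence $s=\|\omega-\tilde\omega\|^2$. By a volume argument, a ball of radius $\delta$ in $\mathbb R^{k_0}$ contains $2^{k_0}$ points at mutual distance at least $\delta/2$. Apply Lemma A.2 to these points with $\delta^2=c_0\Omega_{11}\min\{1,k_0/n\}$. Since $k_0\ge m_1/(r+2)$, part 1 follows. ∎

### B.2 Proof of Theorem 2

Let $\nu=C/\lambda$, with $C$ as in Lemma B.3. By Assumption 3, $\nu$ is as small as we need.

A matrix $A$ with $r$ columns is a *proxy* for $(B,S)$ if $B'A$ is invertible and the *normalized* matrix $A(B'A)^{-1}$ has $S$-norm at most $\sqrt\nu$. A normalized proxy satisfies $A'x=f+A'\epsilon$. It therefore has loss at most $r\nu$, and by the Gauss–Markov theorem its existence implies $\|V\|\le\nu$. A proxy *avoids* a set if its rows in that set vanish.

**Lemma B.3.** *The matrix $\bar U$ is a proxy for every model in $\mathcal N$. Moreover, there are groups $K_1,\dots,K_q$, with $q\le C$, and disjoint sets $I_1,I_2$ with no edge between them, all depending only on the pilot and on $G$, with the following property. If $k\le r+1$, $m_k\xi^2\le1-\gamma$, and $K$ is a union of at most $k$ groups, then $P_{I_1\setminus K}\bar U$ and $P_{I_2\setminus K}\bar U$ are proxies for every model in $\mathcal N$.*

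*Proof.* Let $(B,S)\in\mathcal N$, and let $u$ be a unit vector orthogonal to $\bar B$. Then

$$\lambda\|P_Bu\|^2\le u'\Sigma u\le3u'\bar Su\le12d.$$

So $\|P_B-P_{\bar B}\|\le C/\sqrt\lambda$. Suppose that a set $I$ satisfies $\bar U'P_I\bar U\succeq c_1I_r$, where $c_1=2^{-d}\gamma/4$. For large $\lambda$ it follows that $\|\bar U'P_IBw\|\ge c_1\|Bw\|/2$ for all $w$. The normalization of $P_I\bar U$ then has norm at most $2/(c_1\sqrt\lambda)$, so $P_I\bar U$ is a proxy. Taking $I=\{1,\dots,p\}$ proves the first claim.

Let $u_i'$ be the rows of $\bar U$, and call $\sum_{i\in K}\|u_i\|^2$ the *mass* of $K$. The total mass is $r$. Put $\eta=\gamma/(4r+4)$. Make each component of mass at least $\eta$ a group. Merge the others greedily into groups of mass less than $2\eta$, all but at most one of which have mass at least $\eta$. Then $q\le r/\eta+1$.

A union $K$ of at most $k$ groups has mass at most $m_k\xi^2+2k\eta\le1-\gamma/2$. Therefore $\sum_{i\notin K}u_iu_i'\succeq(\gamma/2)I_r$.

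Give the vertices independent uniform labels in $\{1,2\}$. Let $I_s$ consist of the vertices that, together with all their neighbours, have label $s$. The two sets are disjoint and no edge joins them. The indicator $\chi_{is}$ of $i\in I_s$ has mean at least $2^{-d}$, and is correlated with at most $d^2$ of the indicators $\chi_{i's}$. Hence

$$E\sum_{s=1}^2\sum_{j=1}^q\Big\|\sum_{i\in K_j}(\chi_{is}-E\chi_{is})u_iu_i'\Big\|_F^2\le2d^2r\xi^2.$$

Fix a labelling for which the sum is at most this bound. For small $\xi$,

$$\bar U'P_{I_s\setminus K}\bar U\succeq\big(2^{-d}\gamma/2-d\xi\sqrt{2rq}\big)I_r\succeq c_1I_r.\qquad∎$$

The next lemma shows that little is lost by keeping only $F'x$.

**Lemma B.4.** *If $m_1\xi^2\le1-\gamma$ and $\rho(\Sigma,\bar\Sigma)\le\varepsilon<1$, then $E\|f_T-E(f\mid F'x)\|^2\le C\nu\varepsilon^2$, where the pilot is held fixed.*

*Proof.* Let $\mathcal V=\bigoplus_j\mathcal V_j$. Let $\mathcal Z_j$ be the $\bar S$-orthogonal complement of $\mathcal V_j$ among the vectors supported on $K_j$. Since $\mathcal V_j$ contains the columns of $P_{K_j}\bar S^{-1}\bar B$, every $z\in\mathcal Z_j$ satisfies $\bar B'z=0$. So $\mathbb R^p=\mathcal V\oplus\mathcal Z_1\oplus\dots\oplus\mathcal Z_q$ is a $\bar\Sigma$-orthogonal decomposition.

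Fix $l\le r$. Let $w\in\mathcal V$ be the weight vector of $E(f_l\mid F'x)$, and let $g=\Sigma^{-1}Be_l-w$. Then $g$ is $\Sigma$-orthogonal to $\mathcal V$. Its components $z_j\in\mathcal Z_j$ satisfy $\|z_j\|_\Sigma\le C\|g\|_\Sigma$.

Let $a_j\in\mathcal V$ be column $l$ of the proxy $P_{I_1\setminus K_j}\bar U$, normalized for the true model. As $z_j'Sa_j=0$, we have $z_j'\Sigma a_j=z_j'Be_l$. Thus

$$\|g\|_\Sigma^2=\sum_jz_j'\Sigma g=\sum_jz_j'\Sigma(a_j-w)=\sum_jz_j'(\Sigma-\bar\Sigma)(a_j-w).$$

Since $w'x$ is the projection of $f_l$ onto a space containing $a_j'x$, we have $\|a_j-w\|_\Sigma^2\le E(a_j'x-f_l)^2\le\nu$. Now (3) gives $\|g\|_\Sigma\le C\varepsilon\sqrt\nu$. Squaring and summing over $l$ completes the proof. ∎

**Comparing two models.** Let $(B,S)$ and $(\tilde B,\tilde S)$ be two factor models of the same dimension, with $\rho(\Sigma,\tilde\Sigma)\le\varepsilon\le1$ and $\|V\|,\|\tilde V\|\le\nu\le1$. Let $W=S^{-1}BV$ and $\tilde W=\tilde S^{-1}\tilde B\tilde V$ be their Bartlett weights. Put

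$$M=S^{-1}-S^{-1}BVB'S^{-1},\qquad\Gamma=\tilde\Sigma-\Sigma,\qquad\Delta=\tilde S-S=\Gamma-\tilde B\tilde B'+BB'.$$

We have $MB=0$, $M\Sigma M=M$ and $0\preceq M\preceq\Sigma^{-1}$. The matrix $M\Sigma=MS=I-WB'$ is the $\Sigma$-orthogonal projector whose kernel is the column space of $W$. Let

$$N=M\Sigma\tilde W=\tilde W-WB'\tilde W.$$

Because $\tilde W'\tilde\Sigma\tilde W=I_r+\tilde V$, the eigenvalues of $\tilde W'\Sigma\tilde W$ lie between two positive absolute constants. So the sine of the largest $\Sigma$-angle between the column spaces of $W$ and $\tilde W$ is at most $C\|N\|_\Sigma$. The Thomson weights $\Sigma^{-1}B$ span the same space as $W$ and have $\Sigma$-norm at most 1. Under the first model, therefore,

$$\mathcal L(\tilde W)\le C\|N\|_\Sigma^2.\tag{7}$$

From $\tilde S\tilde W=\tilde B\tilde V$ we get $N=M\tilde B\tilde V-M\Delta\tilde W$. From $\tilde B'\tilde W=I_r$ we get $M\tilde B=M(\Gamma-\Delta)\tilde W$. Hence

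$$N=M\Gamma\tilde W\tilde V-M\Delta\tilde W(I_r+\tilde V),\qquad\|M\Gamma\tilde W\tilde V\|_\Sigma\le C\varepsilon\nu.\tag{8}$$

The constants in (7) and (8) do not depend on the dimension.

**Lemma B.5.** *Suppose in addition that the dimension is at most $C$ and that $S$ and $\tilde S$ are block diagonal for a common partition into groups. Below, proxies are proxies for both models.*

1. *If every union of at most $r+1$ groups is avoided by some proxy, then $\mathcal L(\tilde W)\le C\nu\varepsilon^2$.*
2. *Suppose that any two unions of at most $r$ groups are avoided, respectively, by proxies $A_1$ and $A_2$ with $A_1'\Delta A_2=0$. If $\nu$ is small enough, then $\mathcal L(\tilde W)\le C\nu\varepsilon$.*

*Proof of part 1.* Apply Lemma A.3(1) to $Z=S^{-1/2}B$. As $S^{-1/2}$ is block diagonal, we obtain $M=\sum_Ju_Ju_J'$, where $B'u_J=0$ and $u_J$ is supported on at most $r+1$ groups.

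Let $A$ be a proxy avoiding those groups, normalized for the second model. Then $u_J'\Delta A=0$ and $\tilde B'(\tilde W-A)=0$. Consequently

$$u_J'\Delta\tilde W=u_J'\Delta(\tilde W-A)=u_J'\Gamma(\tilde W-A).$$

Moreover $\|\tilde W-A\|_{\tilde\Sigma}=\|\tilde W-A\|_{\tilde S}\le2\sqrt\nu$. By (3),

$$\|M\Delta\tilde W\|_\Sigma^2\le\sum_J\|u_J'\Delta\tilde W\|^2\le C\nu\varepsilon^2\sum_J\|u_J\|_\Sigma^2=C\nu\varepsilon^2\operatorname{tr}(M\Sigma).$$

The trace is at most the dimension, so (7) and (8) give the claim.

*Proof of part 2.* Multiply (8) on the left by $N'\Sigma$ and use $N'\Sigma M=N'$. Since $\|N\|_\Sigma$ and $\|B'\tilde W\|$ are bounded, we obtain

$$\|N\|_\Sigma^2\le C\varepsilon\nu+C\|W'\Delta\tilde W\|+C\|\tilde W'\Delta\tilde W\|.\tag{9}$$

Lemma A.3(2) gives $W=\sum_J\pi_JW_J$, where $W_J$ is supported on at most $r$ groups, $B'W_J=I_r$ and $\pi_J\|W_J\|_S\le\sqrt\nu$. Likewise $\tilde W=\sum_J\tilde\pi_J\tilde W_J$. Both sums have a bounded number of terms.

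Let $X$ be one of the $W_J$ or $\tilde W_J$, and let $Y$ be one of the $\tilde W_J$. Choose $A_1$ avoiding the groups of $Y$, normalized for the model to which $X$ belongs. Choose $A_2$ avoiding the groups of $X$, normalized for the second model, with $A_1'\Delta A_2=0$. Then

$$X'\Delta Y=(X-A_1)'\Delta(Y-A_2).\tag{10}$$

Each of $X-A_1$ and $Y-A_2$ is orthogonal to the loadings of its own model. After multiplication by its weight $\pi_J$ or $\tilde\pi_J$, it therefore has $\Sigma$-norm at most $C\sqrt\nu$.

If $X=W_J$, we may replace $\Delta$ by $\Gamma$ on the right of (10). Summing and using (3) gives $\|W'\Delta\tilde W\|\le C\varepsilon\nu$.

If $X=\tilde W_J$, we may replace $\Delta$ by $\Gamma+BB'$. To bound the extra term, take any $u$ with $\tilde B'u=0$. Then $\tilde W'\tilde\Sigma u=0$. By (3), the $\Sigma$-projection of $u$ onto the column space of $\tilde W$ has norm at most $C\varepsilon\|u\|_\Sigma$. Its projection onto that of $W$ thus has norm at most $C(\varepsilon+\|N\|_\Sigma)\|u\|_\Sigma$. Since $B'u=(\Sigma^{-1}B)'\Sigma u$, the same bound holds for $\|B'u\|$. Summing again gives

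$$\|\tilde W'\Delta\tilde W\|\le C\nu(\varepsilon+\|N\|_\Sigma^2).$$

Now (9) reads $\|N\|_\Sigma^2\le C\nu\varepsilon+C\nu\|N\|_\Sigma^2$. For small $\nu$ the last term is absorbed, and (7) gives the claim. ∎

**Conclusion of the proof.** Put $\rho_1=\rho(\Sigma^{(1)},\Sigma)$ and $\rho_2=\rho(F'\Sigma^{(2)}F,F'\Sigma F)$. The matrix $F$ is independent of the second half of the sample and has a bounded number of columns. By Lemma A.1, the event $\mathcal E=\{\rho_1,\rho_2\le1/4\}$ satisfies

$$\Pr(\mathcal E^c)\le4e^{-cn},\qquad E(\rho_1^2;\mathcal E)\le Cp/n,\qquad E(\rho_2^2;\mathcal E)\le C/n.$$

Since $\mathcal L\le r$ and $\lambda\le p$, the complement of $\mathcal E$ contributes at most $Cp/(n\lambda)$ to the risk.

On $\mathcal E$ we have $\rho(\Sigma,\bar\Sigma)\le\varepsilon_1=2\rho_1+1/n<1$, so the true model lies in $\mathcal N$. Part 3 follows because $\bar U$ is a proxy. We also obtain $\rho(F'\Sigma F,F'\tilde\Sigma F)\le\varepsilon_2=2\rho_2+1/n$.

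Apply Lemma B.5 to the reduced models $(F'B,F'SF)$ and $(F'\tilde B,F'\tilde SF)$. Their residual covariances are block diagonal. Lemma B.3 supplies the proxies, whose columns lie in the column space of $F$. Proxies supported on $I_1$ and on $I_2$ have uncorrelated residuals in both models.

By Pythagoras' theorem, $\mathcal L(\widehat W)$ is the quantity in Lemma B.4 plus the loss in the reduced model. It is thus at most $C\nu(\varepsilon_1^2+\varepsilon_2^2)$ in part 1, and at most $C\nu(\varepsilon_1^2+\varepsilon_2)$ in part 2. Taking expectations completes the proof. ∎

### B.3 Proof of Theorem 3

**Part 1.** Take the pilot as the second model in (7) and (8), and use its Bartlett weights $\tilde W$. Work on the event $\rho_1\le1/4$, with $\varepsilon=\varepsilon_1$.

We first apply the argument of Chandrasekaran et al. (2011). The matrix

$$(I-P_B)\Delta(I-P_{\bar B})=(I-P_B)\Gamma(I-P_{\bar B})$$

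has norm at most $C\varepsilon$ by (3). It differs from $\Delta$ by $P_B\Delta+(I-P_B)\Delta P_{\bar B}$, whose entries are at most $2\xi\|\Delta\|$ in modulus. Each row of $\Delta$ has at most $d$ non-zero entries, so $\|\Delta\|\le d(C\varepsilon+2\xi\|\Delta\|)$. For small $\xi$ this gives $\|\Delta\|\le C\varepsilon$. So far $\tau$ has not been used.

Let $A=\bar B(\bar B'\bar B)^{-1}$, so that $\|A\|\le\lambda^{-1/2}$. Then $M\Delta\tilde W=M\Gamma(\tilde W-A)+M\Delta A$. Since $\|M\|\le1/\tau$,

$$\|M\Delta\tilde W\|_\Sigma\le C\varepsilon\sqrt\nu+\tau^{-1/2}\|\Delta\|\,\|A\|\le\frac{C\varepsilon}{\sqrt{\lambda\tau}}.$$

The claim follows from (7), (8) and Lemma A.1.

**Part 2.** Use (4) with $\theta^2=c_0\min\{\tau,1/(np^2)\}$. As $D$ and $A_G$ anticommute, $(A_G/2\pm\theta D)^2=A_G^2/4+\theta^2I_p$. So the smallest eigenvalue of $S_\pm$ is at least $1+2\tau-\sqrt{1+\theta^2}\ge\tau$. The variances are at most 4, and the squared coherence is at most $(1+\theta/\lambda)^2/p\le2/p$. Both models are therefore admissible.

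For $\omega=2\pi j/p$ with $0\le j<p/2$, let $u_\omega$ have entries $(\cos\omega i+\sin\omega i)/\sqrt p$. The vectors $u_\omega$ and $Du_\omega$ form an orthonormal basis. Each plane $\operatorname{span}(u_\omega,Du_\omega)$ is invariant under $S_\pm$, which acts on it as

$$\begin{pmatrix}1+2\tau+\cos\omega&\pm\theta\\ \pm\theta&1+2\tau-\cos\omega\end{pmatrix}.$$

The loadings lie in the plane $\omega=0$. There, both $\Sigma_+$ and $\Sigma_-$ equal $\operatorname{diag}(\lambda+2+2\tau,\ 2\tau+\theta^2/\lambda)$.

On each other plane, the models differ only in the sign of a correlation whose square is at most $\theta^2/(\sin^2\omega+4\tau)\le c_0/4$. The two covariances are thus within a factor 2. The divergence between the samples is at most

$$Cn\theta^2\sum_{\omega\ne0}\sin^{-2}\omega\le Cn\theta^2p^2\le Cc_0.$$

Let $y$ be the standardized version of $(De)'x$. Then $f_T^\pm=\phi\mp\beta y$, where $\phi$ is independent of $y$, $\operatorname{Var}\phi\ge1/2$, and

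$$\frac12\ge\beta^2=\frac{\theta^2/\lambda}{2\tau+\theta^2/\lambda}\ge\frac{\theta^2}{3\lambda\tau}.$$

As in (6), $s\ge2\beta^2$. Lemmas B.1 and A.2 complete the proof. ∎
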